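# Sharp Balance Bounds for Semidefinite Rounding in Maximum Graph Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical semidefinite algorithms for MAX-$k$-CUT and related problems round to a set $S$ of the wrong size and then repair it. We ask which solutions of the relaxation make the size error largest. For the random hyperplane we prove $\mathbb E(|S|-k)^2\le\tau\max\{k,n-k\}^2$, where $\tau=1/9$ for the basic relaxation and $\tau=\frac14-\frac3{2\pi}\arcsin\frac13=0.0877\ldots$ if triangle inequalities are added. The constants are best possible for $k/n\in[\frac14,\frac34]$ and $k/n\in[\frac13,\frac23]$, respectively. The extremal solutions are the equilateral triangle and the regular tetrahedron. With triangle inequalities and $k/n\in[\frac13,\frac23]$, the tetrahedron is extremal for every odd Gaussian rounding function at once, and no further valid constraint improves the bound. As a consequence, a balance estimate of Halperin and Zwick (2002), whose proof Jäger and Srivastav (2005) found to need an extra hypothesis, holds without it and in a stronger form.

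**Keywords:** maximum graph partitioning, semidefinite programming, random hyperplane, triangle inequalities, energy on the sphere

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and non-negative edge weights $\omega_{ij}$, let $0<k<n$, and put $\sigma:=k/n$. A maximum graph partitioning problem asks for a best set $S$ of exactly $k$ vertices. Two examples are:

- MAX-$k$-CUT: maximize the weight of the edges with exactly one end in $S$.
- MAX-$k$-UNCUT: maximize the weight of the remaining edges.

Jäger and Srivastav (2005) treat these and four further problems by one algorithm. It solves a semidefinite relaxation, rounds by a variant of the random hyperplane of Goemans and Williamson (1995), and moves vertices until $|S|=k$. The last step is costly, and its analysis rests on the first two moments of $|S|$.

Frieze and Jerrum (1997) estimated these moments for $\sigma=\frac12$, one pair of vertices at a time. Ye (2001) carried the estimate over to outward rotations, and Han et al. (2002) to general $\sigma$. For $\sigma=\frac12$, Halperin and Zwick (2002) gained a little more from the triangle inequalities by means of Turán's theorem. Jäger and Srivastav (2005, Lemma 7(d) and Notes 2, 3) observed that this argument needs a numerical hypothesis which fails for some of the parameters used, and they lowered two published approximation factors accordingly.

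All of these are one-sided estimates. In this paper we ask for the truth: *which feasible solution of the relaxation is rounded with the largest error $\mathbb E(|S|-k)^2$, and how large is that error?* We answer this for a range of $\sigma$ around $\frac12$ (Theorem 1). Table 1 shows the answer for the plain random hyperplane.

*Table 1.* The constant $\tau$ in $\mathbb E(|S|-k)^2\le\tau\max\{k,n-k\}^2$. The previous values come from Lemmas 6 and 7 of Jäger and Srivastav (2005).

| Triangle inequalities | $\sigma$ | Prev. bound | Exact value | Extremal solution |
|---|---|---|---|---|
| no | $[\frac14,\frac34]$ | 0.1214… | $1/9$ | equilateral triangle |
| yes | $[\frac13,\frac23]\setminus\{\frac12\}$ | 0.1214… | 0.0877… | regular tetrahedron |
| yes | $\frac12$ | 0.1164… | 0.0877… | regular tetrahedron |

The main step is a moment inequality (Lemma 2). Among all systems of unit vectors that sum to zero and satisfy the triangle inequalities, the regular tetrahedron maximizes *every* odd moment of the inner products. It is therefore the worst case not only for the hyperplane, but also for outward rotations and for the RPR² roundings of Feige and Langberg (2006) with an odd rounding function. Without the triangle inequalities this simultaneous optimality fails, but the equilateral triangle is still extremal for the hyperplane and all its outward rotations. In geometric terms, the mean angle between unit vectors with sum zero is at least $4\pi/9$ (Corollary 3).

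Our proofs average an inequality over triples of vectors. This is in the spirit of the three-point bounds of Bachoc and Vallentin (2008) and Cohn and Woo (2012); see also Bilyk et al. (2023). Our certificates are explicit and can be checked by hand. Simultaneous optimality for a cone of potentials was studied, for a different problem, by Cohn and Kumar (2007). Bilyk et al. (2018) related hemisphere discrepancy to the mean angle and studied the *maximum* of the latter. Chang et al. (2026) bound a related second moment from below in low dimension. We have not found the extremal problems solved here in this literature.

The sharp bounds raise the guarantees of the classical algorithms, for instance from 0.7016 to 0.711 for MAX-$\frac n2$-CUT (Section 5). They do not compete with the factor 0.85 of Raghavendra and Tan (2012) or the factor 0.8776 of Austrin et al. (2016). Those algorithms use the Lasserre hierarchy and *condition* its solution before rounding it. Our result shows that a stronger relaxation alone would not reduce the worst size error of the roundings considered here, because the tetrahedron is an average of integral solutions.

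In summary, for $\frac13\le\sigma\le\frac23$ the triangle inequalities control the mean square error of $|S|$ exactly as well as the convex hull of the integral solutions does, and we determine that error.

## 2. The algorithm

A set $S$ of size $k$ is encoded by $x\in\{-1,1\}^{n+1}$ with $x_0=1$ and $x_i=1$ exactly for $i\in S$. We call the matrix $xx^T$ an *integral solution*.

**Algorithm** *Round and Adjust*

*Input:* A weighted graph, a number $k$, and an odd measurable function $F:\mathbb R^D\to[-1,1]$.
*Output:* A set of $k$ vertices.

1. *Relaxation.* Maximize the linearized objective function, with optimal value $\omega^*$, over all matrices $X$ such that

   (a) $X_{ij}=\langle v_i,v_j\rangle$ for unit vectors $v_0,\dots,v_n\in\mathbb R^{n+1}$,

   (b) $v_1+\dots+v_n=(2k-n)v_0$,

   (c) $X_{ij}+X_{il}+X_{jl}\ge-1$ and $X_{ij}-X_{il}-X_{jl}\ge-1$ for all $0\le i,j,l\le n$.

2. *Randomized rounding.* Choose a $D\times(n+1)$ matrix $\Gamma$ with independent standard normal entries. Given $\Gamma$, choose independent signs $\xi_0,\dots,\xi_n$ with means $F(\Gamma v_i)$. Put $S:=\{i\ge1\mid\xi_i=\xi_0\}$.¹

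3. *Size adjusting.* Add or remove a uniformly random set of $\big||S|-k\big|$ vertices so that $k$ vertices remain.

Given (a), condition (b) is equivalent to the usual equations $\sum_{i\geq1}X_{i0}=2k-n$ and $\sum_{i,j\ge1}X_{ij}=(2k-n)^2$. We call (a), (b) the *basic relaxation* and (a)–(c) the *strengthened relaxation*. The latter is the one used by Jäger and Srivastav. From now on, $S$ is the set obtained in step 2.

The Hermite expansion of $F$ gives the standard formula (see, e.g., Brakensiek et al., 2021)

$$\mathbb E[\xi_i\xi_j]=K(X_{ij})\quad(i\ne j),\qquad K(x)=\sum_{r\text{ odd}}c_rx^r. \tag{1}$$

Here $c_r\ge0$ is the squared norm of the degree $r$ part of $F$, so $K(1)\le1$. We call $K$ the *kernel* of the rounding.

The *outward rotation* with parameter $0<d\le1$ takes the signs of a centered Gaussian vector with covariance $dX+(1-d)I$. It has the form of step 2, with kernel

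$$K_d(x)=\frac2\pi\arcsin(dx).$$

The case $d=1$ is the random hyperplane.

## 3. Computation of the size error

### 3.1. Main result

For a kernel $K$ define

$$\tau_3(K):=\tfrac13K(1)+\tfrac23K(-\tfrac12),\qquad \tau_4(K):=\tfrac14K(1)+\tfrac34K(-\tfrac13).$$

Further, put

$$M:=\max\{k,n-k\},\qquad N:=|n-2k|,\qquad R:=\tfrac14(1-K(1))(n+N^2).$$

The term $R$ does not depend on $X$. It vanishes for the hyperplane and is at most $n/4$ for $k=n/2$.

Let $\varepsilon=1$ if $k\le n/2$ and $\varepsilon=-1$ otherwise. The *padded system* of $X$ consists of $v_1,\dots,v_n$ and $N$ copies of $\varepsilon v_0$. It has $n+N=2M$ members.

**Theorem 1 (Main Theorem).**

(a) *For every solution of the strengthened relaxation and every kernel $K$,*
$$\mathbb E(|S|-k)^2\le\tau_4(K)M^2+R.$$
*If $n/3\le k\le2n/3$ and $M$ is even, there is an average of three integral solutions that gives equality for all $K$.*

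(b) *Suppose that*
$$T:=\sum_{r\ge7}c_r\le\min\{2c_3,\tfrac92c_5\}, \tag{2}$$
*as is the case for every $K_d$. Then for every solution of the basic relaxation,*
$$\mathbb E(|S|-k)^2\le\tau_3(K)M^2+R.$$
*If $n/4\le k\le3n/4$ and $3$ divides $M$, equality is attained.*

(c) *For $K=K_d$, equality holds in (a), respectively (b), if and only if the padded system is equally distributed over the vertices of a regular tetrahedron, respectively an equilateral triangle, centered at the origin.*

For the hyperplane, $\tau_3(K_1)=\frac19$ and $\tau_4(K_1)=\frac14-\frac3{2\pi}\arcsin\frac13$.

A *centered system* is a finite family of unit vectors $u_i$ with weights $\mu_i>0$ such that $\sum\mu_i=1$ and $\sum\mu_iu_i=0$. Its moments are

$$m_r:=\sum_{i,j}\mu_i\mu_j\langle u_i,u_j\rangle^r.$$

We call the system *tetrahedral* if it puts total weight $\frac14$ on each vertex of a regular tetrahedron. We call it *triangular* if it puts total weight $\frac13$ on each vertex of an equilateral triangle. The following lemma is proved in Section 4.

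**Lemma 2 (Main Lemma).** *Consider a centered system in any dimension.*

(a) *If its inner products satisfy the triangle inequalities (c), then for every odd $r\ge3$,*
$$m_r\le\tfrac14+\tfrac34\left(-\tfrac13\right)^r,$$
*with equality if and only if the system is tetrahedral.*

(b) *Without this assumption, the numbers $\Delta_r:=\frac13+\frac23(-\frac12)^r-m_r$ satisfy*
$$\Delta_3\ge0,\qquad\Delta_5\ge0,\qquad\Delta_r+\tfrac12\Delta_3+\tfrac29\Delta_5\ge0\quad(r\ge7\text{ odd}).$$
*Moreover, $\Delta_3=0$ if and only if the system is triangular.*

### 3.2. Proof of Theorem 1

Give each member $u_i$ of the padded system the weight $1/(2M)$. By constraint (b), this is a centered system. The family of triangle inequalities is invariant under negating or repeating a vector, so the padded system satisfies them whenever $X$ does.

We have

$$2(|S|-k)=\xi_0\Big(\sum_{i=1}^n\xi_i+(n-2k)\xi_0\Big).$$

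Square this and use (1) and the oddness of $K$. The diagonal terms contribute $n+N^2$ rather than $K(1)(n+N^2)$. Hence

$$\mathbb E(|S|-k)^2=M^2\sum_{i,j}\mu_i\mu_jK(\langle u_i,u_j\rangle)+R=M^2\sum_{r\text{ odd}}c_rm_r+R. \tag{3}$$

Since $m_1=0$, Lemma 2(a) gives $\sum c_rm_r\le\tau_4(K)$. Under (2), Lemma 2(b) gives

$$\tau_3(K)-\sum_{r\text{ odd}}c_rm_r=\sum_{r\ge3\text{ odd}}c_r\Delta_r\ge\left(c_3-\tfrac12T\right)\Delta_3+\left(c_5-\tfrac29T\right)\Delta_5\ge0. \tag{4}$$

This proves both upper bounds.

The series $\arcsin x=x+\frac16x^3+\frac3{40}x^5+\cdots$ has non-negative coefficients. Those of degree at least 7 sum to

$$\frac\pi2-\frac{149}{120}=0.3291\ldots<\min\Big\{\frac26,\ \frac92\cdot\frac3{40}\Big\}.$$

So (2) holds strictly for $K_1$. It holds strictly for $K_d$ as well, because $c_r$ is multiplied by $d^r$. Part (c) now follows from (3), (4) and the equality cases of Lemma 2 for $r=3$.

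It remains to construct extremal solutions. In (a) we have $N\le M/2$. Partition $V$ into classes $C_0,\dots,C_3$ with

$$|C_0|=M/2-N,\qquad|C_1|=|C_2|=|C_3|=M/2.$$

For $a=1,2,3$ let $x^{(a)}_0=1$, let $x^{(a)}_i=\varepsilon$ on $C_0\cup C_a$, and let $x^{(a)}_i=-\varepsilon$ on the other two classes. Then $\sum_{i\ge1}x_i^{(a)}=-\varepsilon N=2k-n$, so these vectors define three integral solutions. In their average, the inner product is $1$ within a class and $-\frac13$ between classes, and $\varepsilon v_0$ behaves as a member of $C_0$. The padded system is tetrahedral, and (3) gives equality for every $K$.

In (b) we have $N\le2M/3$. Place $\varepsilon v_0$ and $2M/3-N$ of the vectors $v_i$ at one vertex of an equilateral triangle. Place $2M/3$ vectors at each of the other two vertices. This solution is feasible and its padded system is triangular. □

### 3.3. Consequences

Let $\angle(u,u'):=\arccos\langle u,u'\rangle=\frac\pi2\big(1-K_1(\langle u,u'\rangle)\big)$. The bounds on $\sum c_rm_r$ just proved hold for all centered systems. For $K=K_1$ they read as follows.

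**Corollary 3.** *Every centered system satisfies*
$$\sum_{i,j}\mu_i\mu_j\angle(u_i,u_j)\ge\frac{4\pi}9,$$
*with equality only if it is triangular. Under the triangle inequalities the lower bound is $\frac34\arccos(-\frac13)$, with equality only if the system is tetrahedral.*

Next we return to the estimate of Halperin and Zwick.

**Corollary 4.** *Let $k=n/2$, $0<d\le1$ and $g(x):=\arccos(dx)$. For every solution of the strengthened relaxation, the outward rotation satisfies*
$$\mathbb E\left[\frac{|S|(n-|S|)}{n^2}\right]\ge\frac{3g(-\frac13)+g(1)}{8\pi}-\frac1{4n}.$$
*The leading term is best possible for every $d$.*

**Proof:** Use $|S|(n-|S|)=n^2/4-(|S|-n/2)^2$ and $1-K_d=\frac2\pi g$ in Theorem 1(a). □

In the form given by Jäger and Srivastav (2005, Lemma 7(d)), the asymptotic bound of Halperin and Zwick is

$$\frac1{4\pi}\min_{-1\le x\le-1/3}\left\{g(x)+\frac{3x+3}4\,g\!\left(-\frac13\right)+\frac{1-3x}4\,g(1)\right\}. \tag{5}$$

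It is proved there under the hypothesis that $4g(x)\ge3g(\frac{4x-1}3)+g(1)$ on $[-\frac13,0]$. The leading term of Corollary 4 is the value of the expression in (5) at the endpoint $x=-\frac13$. So the hypothesis can be dropped and the minimum can be replaced by this endpoint value. The gap pointed out in their Notes 2 and 3 is real, but the estimate itself is true.

**Remark 5.** Both extremal systems occur as optimal solutions. For MAX-$\frac n2$-UNCUT on four disjoint cliques of equal size, the tetrahedron is optimal. On three such cliques, every optimal solution of the basic relaxation is triangular.

**Remark 6.** Some restriction on $K$ is necessary in Theorem 1(b). Take the unit directions of the sides of an oriented triangle with side lengths $2,2,1$, with weights $\frac25,\frac25,\frac15$. For odd $D$, the function $F(y)=\operatorname{sign}(y_1\cdots y_D)$ has kernel $K=K_1^D$. As $D\to\infty$, the sum $\sum c_rm_r$ tends to $\sum\mu_i^2=\frac9{25}$, whereas $\tau_3(K)$ tends to $\frac13$.

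## 4. Proof of main Lemma 2

In this section $i,j,l$ are independent random indices with distribution $\mu$, and $X_{ij}:=\langle u_i,u_j\rangle$. Centering implies

$$\mathbb E_l[X_{il}]=0\quad\text{for every fixed }i. \tag{6}$$

### 4.1. Two auxiliary lemmas

Fix an odd $r\ge3$. Put $\lambda:=\frac14+\frac34(-\frac13)^r$, so that $0<\lambda<\frac14$, and define

$$f(s):=\lambda+(1-\lambda)(2s-1)-(2s-1)^r\qquad(0\le s\le1).$$

This function is strictly convex on $[0,\frac12]$ and strictly concave on $[\frac12,1]$. It satisfies

$$f(s)+f(1-s)=2\lambda,\qquad f(\tfrac13)=f(1)=0,\qquad f(\tfrac12)=\lambda,\qquad f(0)=f(\tfrac23)=2\lambda. \tag{7}$$

Its slope $\kappa:=f'(\frac13)=2(1-\lambda-r3^{1-r})$ is positive, since $r3^{1-r}\le\frac13$. We claim that

$$f(s)>\kappa\left(s-\tfrac13\right)\quad\text{for }s\in[0,\tfrac23]\setminus\{\tfrac13\},\qquad f(s)>0\quad\text{for }s\in(\tfrac13,1). \tag{8}$$

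On $[0,\frac12]$ the first inequality follows from strict convexity. At $s=\frac12$ it says $\lambda>\kappa/6$, which is equivalent to the inequality at $s=\frac23$. Concavity covers the interval in between. The second inequality follows from the first and from concavity on $[\frac12,1]$.

**Lemma 7.** *Let $p_0,p_1,p_2,p_3\ge0$ have sum 1. For $a=1,2,3$ put $s_a:=p_0+p_a$ and $w_a:=p_a/s_a$, with $w_a:=\frac12$ if $s_a=0$. Then*
$$\Phi:=w_1f(s_1)+w_2f(s_2)+w_3f(s_3)\ge0.$$
*If $\Phi=0$, then all $s_a$ are positive, and either some $s_a$ equals $1$ or $s_1=s_2=s_3=\frac13$.*

**Proof:** Assume $p_1\ge p_2\ge p_3$.

*Case 1:* $s_3=0$.

Then $p_0=p_3=0$ and $s_1+s_2=1$. By (7), $\Phi=3\lambda$ if $s_2>0$, and $\Phi=2\lambda$ if $s_2=0$.

In the remaining cases all $s_a$ are positive, so $w_a=1-p_0/s_a$.

*Case 2:* $s_1=1$.

Then $p_2=p_3=0$. Hence $w_2=w_3=0$ and $\Phi=0$.

*Case 3:* $s_1\le\frac23$.

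By (8), and since $p_1+p_2+p_3=1-p_0$,

$$\Phi\ge\kappa\sum_{a=1}^3w_a\left(s_a-\tfrac13\right)=\kappa p_0\Big(\frac13\sum_{a=1}^3\frac1{s_a}-1\Big)\ge\frac{\kappa p_0}2.$$

If $\Phi=0$, then $p_0=0$ and all $w_a=1$. The strictness in (8) then forces all $s_a=\frac13$.

*Case 4:* $\frac23<s_1<1$.

Put $q:=1-s_1=p_2+p_3\in(0,\frac13)$ and

$$H(x):=f(1-x)=2\lambda-f(x),\qquad L(x):=2\lambda(2-3x).$$

The function $H$ is strictly concave on $[0,\frac12]$, vanishes at $0$, and agrees with the affine function $L$ at $\frac13$ and $\frac12$. Therefore $\psi:=H/L$ satisfies $0<\psi<1$ on $(0,\frac13)$.

Moreover, $\psi$ is non-decreasing on $[0,\frac13]$. Indeed, for $x<\frac13$ the concave function $H-\psi(x)L$ vanishes at $x$ and is positive at $\frac13$, so it is non-negative in between.

We show for $a=2,3$ that

$$-w_af(s_a)<2\lambda\,w_1\,\psi(q)\,(1-3p_a). \tag{9}$$

The right side is positive. By (7) and (8), we may therefore assume $s_a<\frac13$ and $p_a>0$. Write $s=s_a$ and $p=p_a$. As $\psi(s)<1$,

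$$-f(s)=H(s)-2\lambda<H(s)-2\lambda\psi(s)=H(s)\,\frac{1-3s}{2-3s}.$$

Concavity, $H(0)=0$ and $p\le q$ give

$$w_aH(s)\le H(w_as)=H(p)\le2\lambda\,\psi(q)\,(2-3p).$$

Finally, since $s-p=p_0$ and $s_1>\frac23$,

$$\frac{(2-3p)(1-3s)}{(2-3s)(1-3p)}=1-\frac{3p_0}{(2-3s)(1-3p)}\le1-\frac32p_0\le1-\frac{p_0}{s_1}=w_1.$$

These three estimates combine to give (9). Adding (9) for $a=2,3$, we obtain

$$-w_2f(s_2)-w_3f(s_3)<2\lambda w_1\psi(q)(2-3q)=w_1H(q)=w_1f(s_1).$$

So $\Phi>0$. □

The second lemma takes the place of the triangle inequalities in the basic relaxation.

**Lemma 8.** *Every centered system satisfies $\mathbb E\big[(1+2X_{ij})(1-X_{ij}^2)\big]\ge0$.*

**Proof:** Put $x:=1-X_{ij}$, $y:=1-X_{il}$ and $z:=1-X_{jl}$. These numbers are non-negative. We have $x(3-2x)=(1-X_{ij})(1+2X_{ij})$, and (6) gives $\mathbb E_l[y+z-x]=1+X_{ij}$. So the expectation in the lemma equals $\frac13\mathbb E[\Psi]$, where

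$$\Psi:=\sum_{\rm cyc}x(3-2x)(y+z-x).$$

Let $A\ge0$ be the Gram determinant of $u_i,u_j,u_l$, and let $B:=\sum_{\rm cyc}x(x-y)(x-z)$. Schur's inequality says that $B\ge0$: for $x\ge y\ge z$ we have $B=(x-y)^2(x+y-z)+z(x-z)(y-z)$. Expanding gives

$$\sum_{\rm cyc}x(y+z-x)=A+2xyz,\qquad\sum_{\rm cyc}x^2(y+z-x)=3xyz-B.$$

Hence $\Psi=3A+2B\ge0$. □

### 4.2. Lemma 2, Part (a)

For a triple $i,j,l$ define

$$\begin{aligned}
p_0&:=\tfrac14(1+X_{ij}+X_{il}+X_{jl}),&p_1&:=\tfrac14(1+X_{ij}-X_{il}-X_{jl}),\\
p_2&:=\tfrac14(1-X_{ij}+X_{il}-X_{jl}),&p_3&:=\tfrac14(1-X_{ij}-X_{il}+X_{jl}).
\end{aligned}$$

These numbers sum to 1, and the triangle inequalities say that they are non-negative. In the notation of Lemma 7,

$$s_1=\tfrac12(1+X_{ij}),\qquad s_2=\tfrac12(1+X_{il}),\qquad s_3=\tfrac12(1+X_{jl}).$$

Fix $i$ and $j$. By (6), $\mathbb E_l[p_1]=s_1/2$. Hence $\mathbb E_l[w_1]=\frac12$, which by our convention is also true if $s_1=0$. The other two terms of $\Phi$ are symmetric to the first. With Lemma 7 and $m_1=0$ we conclude that

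$$0\le\mathbb E[\Phi]=\frac32\,\mathbb E\left[f\Big(\frac{1+X_{ij}}2\Big)\right]=\frac32(\lambda-m_r).$$

Suppose that $m_r=\lambda$. Then $\Phi=0$ for every triple, so by Lemma 7 no two vectors are antipodal. Being centered, the system must contain at least three distinct vectors. Applying Lemma 7 to triples of distinct vectors shows that any two distinct vectors have inner product $-\frac13$.

If one of the vectors has total weight $\nu$, then (6) reads $\nu-\frac13(1-\nu)=0$, so $\nu=\frac14$. The system is tetrahedral. The converse is immediate. □

### 4.3. Lemma 2, Part (b)

Let $r\ge3$ be odd, and let $\ell_r$ be the affine function that agrees with $x^r$ at $1$ and $-\frac12$. Then $\ell_r(0)=\frac13+\frac23(-\frac12)^r$. Since $m_1=0$, we have $\Delta_r=\mathbb E[\ell_r(X_{ij})-X_{ij}^r]$.

Define $b_0,b_1,\dots$ by $\sum_hb_hz^h=(1-z)^{-1}(1+z/2)^{-2}$, that is,

$$b_h=\frac49+\left(-\frac12\right)^h\frac{3h+5}9.$$

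The sequence begins $1,0,\frac34,\frac14$, and

$$b_h>\tfrac49\quad(h\text{ even}),\qquad0\le b_h<\tfrac49\quad(h\text{ odd}). \tag{10}$$

The divided differences of $x^r$ are complete homogeneous symmetric polynomials in the nodes. So Newton's interpolation formula at the nodes $1,-\frac12,-\frac12$ gives

$$\ell_r(x)-x^r=(1-x)\left(x+\tfrac12\right)\Big(b_{r-2}+\left(x+\tfrac12\right)\sum_{h=0}^{r-3}b_{r-3-h}x^h\Big).$$

Using $1=2(1+x)-2(x+\frac12)$, we rewrite this as

$$\ell_r(x)-x^r=b_{r-2}(1+2x)(1-x^2)+P(x)Q_r(x),$$

where

$$P(x):=(1-x)\left(x+\tfrac12\right)^2,\qquad Q_r(x):=\sum_{h=0}^{r-3}b_{r-3-h}x^h-2b_{r-2}.$$

Lemma 8 and $b_{r-2}\ge0$ yield

$$\Delta_r\ge\mathbb E\big[P(X_{ij})Q_r(X_{ij})\big]. \tag{11}$$

Now $P\ge0$ on $[-1,1]$, $Q_3=1$ and $Q_5=x^2+\frac14$. Hence $\Delta_3\ge0$ and $\Delta_5\ge0$. For the third inequality, by (11) it suffices to prove that

$$Q_r+\tfrac12Q_3+\tfrac29Q_5=Q_r+\tfrac59+\tfrac29x^2\ge0\quad\text{on }[-1,1].$$

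*Case 1:* $x\ge0$.

By (10), $Q_r(x)\ge b_{r-3}-2b_{r-2}>-\frac49$.

*Case 2:* $x=-t$ with $0<t\le1$.

As $r-3$ is even, (10) shows that replacing each coefficient in the sum by $\frac49$ can only decrease it. Thus

$$Q_r(-t)\ge\frac49\cdot\frac{1+t^{r-2}}{1+t}-\frac89\ge\frac4{9(1+t)}-\frac89.$$

The tangent at $t=\frac12$ gives $4/(1+t)\ge(32-16t)/9$. Therefore

$$9Q_r(-t)+5+2t^2\ge\frac{32-16t}9-3+2t^2=2\left(t-\frac49\right)^2+\frac{13}{81}>0.$$

Finally, if $\Delta_3=0$, then (11) forces all inner products to be $1$ or $-\frac12$. By (6), each distinct vector has total weight $\frac13$, so the system is triangular. The converse is immediate. □

## 5. The final approximation results

We illustrate Theorem 1 on the two symmetric problems with $k=n/2$. The analysis follows the scheme of Frieze and Jerrum (1997), Ye (2001) and Halperin and Zwick (2002); only the balance estimate is new. Steps 2 and 3 are repeated and the best result is returned. We assume that $n$ is large, since bounded instances can be solved exactly, and we suppress the arbitrarily small error in solving the relaxation.

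*Table 2.* Approximation factors for outward rotation followed by size adjusting.²

| Problem | Relaxation | Prev. | With Theorem 1 | $d$ |
|---|---|---|---|---|
| MAX-$\frac n2$-CUT | basic | 0.699 | 0.7004 | 0.9 |
| MAX-$\frac n2$-CUT | strengthened | 0.7016 | 0.711 | 0.9 |
| MAX-$\frac n2$-UNCUT | strengthened | 0.6415 | 0.65 | 0.8 |

Let $W$ and $W'$ be the objective values after steps 2 and 3, and put $t:=\big|2|S|/n-1\big|$. An edge contributes $\frac12\omega_{ij}(1\mp X_{ij})$ to $\omega^*$ and $\frac12\omega_{ij}(1\mp K_d(X_{ij}))$ to $\mathbb E[W]$. Together with Theorem 1 this gives

$$\mathbb E[W]\ge\alpha_d\,\omega^*,\qquad\mathbb E[t^2]\le\tau+\frac1n,\qquad\text{where }\alpha_d:=\inf_{-1<x\le1}\frac{1+K_d(x)}{1+x}. \tag{12}$$

Here $\tau$ is $\tau_3(K_d)$ or $\tau_4(K_d)$, according to the relaxation. Direct evaluation gives

$$\tau_3(K_{0.9})<0.03953,\qquad\tau_4(K_{0.9})<0.03274,\qquad\tau_4(K_{0.8})<0.01871.$$

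We also have $\alpha_{0.9}\ge0.8397$ and $\alpha_{0.8}\ge0.7945$. To see this, let $\alpha$ be the claimed value. For $x\le0$ we have $K_d(x)\ge x$, so the ratio in (12) is at least 1. On $[0,1]$ the function $1+K_d(x)-\alpha(1+x)$ is convex, with its minimum at $x=d^{-1}\sqrt{1-(2d/(\pi\alpha))^2}$. This point is $0.8122\ldots$, respectively $0.9593\ldots$, and in both cases the minimum exceeds $10^{-4}$.

### 5.1. MAX-$\frac n2$-CUT

**Corollary 9.** *With $d=0.9$, one run of steps 2 and 3 gives $W'\ge\varrho\,\omega^*$ with probability bounded away from zero. Here $\varrho=0.7004$ for the basic relaxation and $\varrho=0.711$ for the strengthened relaxation.*

**Proof:** A vertex on the larger side stays there with probability $1/(1+t)$. Thus $\mathbb E[W'\mid S]\ge W/(1+t)$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[(1+t)(W'-\varrho\omega^*)\big]\ge\Big(0.8397-\varrho\big(1+\sqrt{\tau+1/n}\big)\Big)\omega^*.$$

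In both cases $\varrho(1+\sqrt\tau)<0.83966$, so the right side is at least a positive constant times $\omega^*$. The random variable on the left is at most $2\omega^*$. It is therefore positive with probability bounded away from zero. □

### 5.2. MAX-$\frac n2$-UNCUT

**Corollary 10.** *With the strengthened relaxation and $d=0.8$, one run of steps 2 and 3 gives $W'\ge0.65\,\omega^*$ with probability bounded away from zero.*

**Proof:** Put $h:=W/\omega^*$. The total edge weight is at least $\omega^*$. It is at most $3\omega^*$, as a random bisection shows, so $h\le3$. By (12),

$$\mathbb E[h-0.715-4.2t^2]>0.0009-4.2/n.$$

Hence $h\ge0.715+4.2t^2$ with probability bounded away from zero. Fix such a set $S$.

In step 3, a cut edge becomes uncut with probability $v:=t/(1+t)$. An uncut edge stays uncut with probability at least $w-O(1/n)$, where $w:=(1+t^2)/(1+t)^2\ge\frac12$. So

$$\mathbb E[W'\mid S]/\omega^*\ge wh+v\max\{0,1-h\}-O(1/n).$$

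For $t\ge0.4$ we have $wh>0.69$. For $t\le0.4$ we use $w-v=(1-t)/(1+t)^2$ and obtain

$$(1+t)^2\big(v+(w-v)h-0.65\big)\ge0.065-1.015t+4.55t^2-4.2t^3.$$

On $[0,0.4]$ this cubic is smallest at $t=0.1378\ldots$, where it exceeds $0.0005$.

In both cases $\mathbb E[W'\mid S]\ge(0.6502-O(1/n))\,\omega^*$. Since $W'\le\omega^*$, the claim follows. □

## 6. Questions and open problems

- What is the largest size error outside the ranges of Theorem 1, where our bounds hold but, for the kernels $K_d$, are not attained? For the basic relaxation, the hyperplane and $\sigma\le\frac14$, two equal clusters give $\mathbb E(|S|/n-\sigma)^2=\sigma^2+\frac{1-4\sigma}{2\pi}\arccos(1-2\sigma)$. Is this the maximum?
- Jäger and Srivastav also use the kernels $\frac2\pi\arcsin(dx+e)$ with $e\ne0$. These are not odd, and our theorem does not cover them. Which solutions are extremal for them?
- For $k=n/2$ and the hyperplane, the triangle also maximizes $\mathbb E\big||S|-k\big|$ in the basic relaxation, because its error is always $n/6$. Which solution maximizes this quantity under the triangle inequalities?

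## Notes

1. Comparing $\xi_i$ with $\xi_0$ is the convention that underlies the formula for $\mathbb E|S|$ in Jäger and Srivastav (2005, Section 4.3). For $k=n/2$ it has no influence on $(|S|-k)^2$.
2. The previous values are due to Ye (2001), Halperin and Zwick (2002), and Jäger and Srivastav (2005), in this order. The second row also exceeds the factor 0.7027 that Feige and Langberg obtained with RPR² rounding. The third row exceeds the factor 0.6436 originally stated by Halperin and Zwick. We do not claim that these factors are the best obtainable from the two relaxations.

## References

P. Austrin, S. Benabbas, and K. Georgiou, "Better balance by being biased: A 0.8776-approximation for Max Bisection," *ACM Transactions on Algorithms*, vol. 13, no. 1, 2016.

C. Bachoc and F. Vallentin, "New upper bounds for kissing numbers from semidefinite programming," *Journal of the AMS*, vol. 21, pp. 909–924, 2008.

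D. Bilyk, F. Dai, and R. Matzke, "The Stolarsky principle and energy optimization on the sphere," *Constructive Approximation*, vol. 48, pp. 31–60, 2018.

D. Bilyk, D. Ferizović, A. Glazyrin, R.W. Matzke, J. Park, and O. Vlasiuk, "Optimizers of three-point energies and nearly orthogonal sets," arXiv:2303.12283, 2023.

J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, "On the mysteries of MAX NAE-SAT," in *Proceedings of SODA*, 2021. arXiv:2009.10677.

H.-C. Chang, S. Ghoshal, and E. Lee, "Max Cut with small-dimensional SDP solutions," arXiv:2604.13971, 2026.

H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *Journal of the AMS*, vol. 20, pp. 99–148, 2007.

H. Cohn and J. Woo, "Three-point bounds for energy minimization," *Journal of the AMS*, vol. 25, pp. 929–958, 2012.

U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *Journal of Algorithms*, vol. 60, pp. 1–23, 2006.

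A. Frieze and M. Jerrum, "Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION," *Algorithmica*, vol. 18, pp. 67–81, 1997.

M.X. Goemans and D.P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, vol. 42, pp. 1115–1145, 1995.

E. Halperin and U. Zwick, "A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems," *Random Structures and Algorithms*, vol. 20, pp. 382–402, 2002.

Q. Han, Y. Ye, and J. Zhang, "An improved rounding method and semidefinite programming relaxation for graph partition," *Mathematical Programming*, vol. 92, pp. 509–535, 2002.

G. Jäger and A. Srivastav, "Improved approximation algorithms for maximum graph partitioning problems," *Journal of Combinatorial Optimization*, vol. 10, pp. 133–167, 2005.

P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proceedings of SODA*, 2012, pp. 373–387.

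Y. Ye, "A .699-approximation algorithm for Max-Bisection," *Mathematical Programming*, vol. 90, pp. 101–111, 2001.
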